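# The Query Complexity of Linear Programming Knapsack Problems With Submodular Constraints

Claude

*Autonomous unpublished manuscript*

■ Abstract ■

The greedy algorithm optimizes over a polymatroid on $n$ elements with $n$ evaluations of its submodular function. We determine how many evaluations are needed once a knapsack constraint is added. Suppose that the coefficients are positive integers and the function values are integers, all at most $2^L$, where $L\ge C\log n$ for a sufficiently large constant $C$. Then the randomized query complexity is $\Theta(n\min\{\log n,\,L/\log n\})$. For the maximin version, in which any number of separately queried polymatroids share one budget, it is $\Theta(n\min\{\log n,\sqrt L\})$. Thus parametric search is optimal for long data, while an expected $O(n)$ rank queries suffice for any one matroid with polynomially bounded data. If $\Theta(n)$ linear equations of polynomial bit length replace the knapsack constraint, $\Omega(n^2)$ queries are needed. Only oracle queries are counted, and the lower bounds use polymatroids that are not matroids.

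Keyword : Maximin Problem, LP Knapsack Problem, Polymatroid, Parametric Search, Query Complexity

# 1. Introduction

We study the following budget allocation problem:

$$\text{(P)}\quad\text{maximize } z=\min_{i\in M}\ \sum_{e\in N_i}c_ex_e \tag{1}$$

$$\text{subject to }\sum_{i\in M}\sum_{e\in N_i}a_ex_e\le b, \tag{2}$$

$$x(S)\le\rho_i(S)\quad(S\subseteq N_i,\ i\in M),\qquad x\ge0. \tag{3}$$

Here $x(S)=\sum_{e\in S}x_e$. The classes $N_i$ are disjoint, with $n_i=|N_i|$ and $n=\sum n_i$. Each $\rho_i$ is integer valued, nondecreasing and submodular, with $\rho_i(\emptyset)=0$. The numbers $a_e$, $c_e$, $b$ are positive integers. All data, including $\rho_i(N_i)$, are at most $2^L$, where $L\ge\log n$ and $\log x$ means $\max\{1,\log_2x\}$. A *query* returns one value $\rho_i(S)$.

Won [15] introduced the case $\rho_i(S)=\min\{|S|,k_i\}$ of extended generalized upper bound (GUB) constraints, and solved it in $O(n^3)$ time by tracing the parametric optimum of every class. It is a knapsack sharing problem in the sense of Brown [4]. Constraint (3) also covers nested quotas, matroids and network capacities. With one class, (P) is the linear programming (LP) knapsack problem over a polymatroid.

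Without (2), the greedy algorithm of Edmonds [8] needs $n$ queries. A recurring finding is that constraint (2) adds only a constant factor to the running time. This holds for simple bounds [2], ordinary GUB constraints [7, 16], a cardinality constraint [13], and spanning trees of planar graphs [9]. In general one uses parametric search [12]; see [14] for a survey. A binary search over the $O(n^2)$ multipliers at which the greedy order changes uses $O(n\log n)$ queries. We know of no better upper bound, even for general matroids with polynomially bounded data, and of no superlinear lower bound.

We close this gap. For $L\ge C\log n$, with $C$ a sufficiently large constant, the randomized query complexity of (P) is as follows.

| | One class | Any number of classes |
|---|---|---|
| General $L$ | $\Theta(n\min\{\log n,L/\log n\})$ | $\Theta(n\min\{\log n,\sqrt L\})$ |
| $L=C\log n$ | $\Theta(n)$ | $\Theta(n\sqrt{\log n})$ |
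| $L\ge\log^2n$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ |

Our algorithm always returns an optimal solution and runs in expected polynomial time. The lower bounds hold even for computing the optimal value with probability $2/3$.

Several ideas have precedents. Estimating a greedy value from a random level set rests on the integral formula of Lovász [11], and differences of greedy vectors have been sampled in submodular minimization [1, 6]. What is new here is a variance bound relative to the remaining duality gap. Our rule for coordinating classes is in the spirit of selection in sorted columns [10]. Functions with hidden layers at separated scales were used in [5], which proves a deterministic $\Omega(n\log n)$ bound for the different problem of submodular minimization.

Section 2 treats a single class and section 3 combines the classes. Section 4 proves the lower bounds, including the one for many side constraints. Section 5 contains numerical examples.

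## 2. LP Knapsack Problem With One Polymatroid

Fix a class and write $N=N_i$, $\rho=\rho_i$. Let $g(z)=g_i(z)$ be the least cost $ax$ of a vector in its polymatroid with benefit $cx\ge z$. This function is convex and strictly increasing between $0$ and the maximal benefit. The optimal value $z^*$ of (P) is the largest $z$ with $\sum_ig_i(z)\le b$.

Add a slack element $0$ with $a_0=c_0=0$, and put $\rho(S)=\rho(N)$ whenever $0\in S$. The extended function is submodular, and its bases correspond to the points of the polymatroid.

For $\mu\ge0$ let $w_e(\mu)=\mu c_e-a_e$. Order the elements by decreasing $w_e(\mu)$, breaking ties by decreasing $c_e$ and then by index. The greedy vector $x(\mu)$ is defined by $x(\mu)(S)=\rho(S)$ for every prefix $S$ of this order. It takes at most $n_i$ queries and maximizes $w(\mu)x$ [8]. Put $F(\mu)=w(\mu)x(\mu)$ and $z(\mu)=cx(\mu)$. Then $F$ is convex with right derivative $z(\mu)$, and LP duality gives

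$$g(z)=\max_{\mu\ge0}\{\mu z-F(\mu)\},\qquad g(z(\mu))=ax(\mu). \tag{4}$$

For an interval $[\mu^-,\mu^+]$ and $0<\theta<1/2$, write

$$\ell=\mu^+-\mu^-,\quad \kappa=z(\mu^+)-z(\mu^-),\quad \gamma=\kappa\ell,\quad \mu'=\mu^-+\theta\ell,\quad \mu''=\mu^+-\theta\ell .$$

**Theorem 1.** Suppose that $x(\mu^-)$, $x(\mu')$ and $x(\mu^+)$ are known. For any $\mu\in[\mu',\mu'']$, one query yields an unbiased estimate of $F(\mu)$ with variance at most $4(L+1)\sqrt{n_i+1}\,\gamma^2/\theta$.

**Proof.** As the parameter increases, the order changes by swaps of adjacent elements. Each pair is swapped at most once, at the *crossing value* where its weights agree. Suppose $f$ overtakes $e$ while the set $S$ precedes both. Then $c_f>c_e$, and the greedy vector moves the amount

$$y_{ef}=\rho(S+e)+\rho(S+f)-\rho(S)-\rho(S+e+f)\ge0$$

from $e$ to $f$. Call $\sigma_{ef}=(c_f-c_e)\ell$ the size of the swap. Over the swaps in $(\mu^-,\mu^+]$ we have $\sum y_{ef}\sigma_{ef}=\gamma$.

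For parameters $\lambda,\lambda'$ and a height $h$, put $S=\{e:w_e(\lambda)>h\}$ and define

$$\Delta_{\lambda,\lambda'}(h)=\rho(S)-x(\lambda')(S).$$

Since $\rho(S)=x(\lambda)(S)$, the function $\Delta_{\lambda,\lambda'}$ is a sum over the swaps between $\lambda$ and $\lambda'$. Each contributes $y_{ef}$ times the indicator of the interval between $w_e(\lambda)$ and $w_f(\lambda)$. In particular,

$$\int\Delta_{\lambda,\lambda'}=F(\lambda)-w(\lambda)x(\lambda'). \tag{5}$$

The functions $\Delta^-=\Delta_{\mu^-,\mu^+}$ and $\Delta^+=\Delta_{\mu^+,\mu^-}$ are known, and $\int\Delta^-+\int\Delta^+=\gamma$. By (5), it suffices to estimate the integral of $\Delta=\Delta_{\mu,\mu'}$, which is at most $\gamma$. We first construct a known function $\bar\Delta\ge\Delta$.

Fix a scale $s\in\{\ell,2\ell,4\ell,\dots,2^L\ell\}$. Assign each element $e$ to the box

$$(p,q)=(\lfloor w_e(\mu^-)/s\rfloor,\ \lfloor w_e(\mu^+)/s\rfloor),$$

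and set

$$U_p=\int_{(p-1)s}^{(p+1)s}\Delta^-,\qquad V_q=\int_{qs}^{(q+2)s}\Delta^+ .$$

Consider the swaps in $(\mu',\mu]$ whose size lies in $(s/2,s]$ and whose overtaken element is in box $(p,q)$. Their crossing values are at distance at least $\theta\ell$ from $\mu^-$ and $\mu^+$. Each therefore contributes at least $y_{ef}\theta s/2$ to both $U_p$ and $V_q$. Their total amount is at most

$$2\min\{U_p,V_q\}/(\theta s). \tag{6}$$

Write $\mu=(1-\tau)\mu^-+\tau\mu^+$ and $h_0=((1-\tau)p+\tau q)s$. These swaps contribute to $\Delta$ only on $[h_0,h_0+2s]$. Let $\bar\Delta$ be the sum, over all scales and occupied boxes, of (6) times the indicator of this interval. Then $\bar\Delta\ge\Delta$.

At each scale at most $n_i+1$ boxes are occupied. Also $\sum U_p=2\int\Delta^-$ and $\sum V_q=2\int\Delta^+$. The Cauchy–Schwarz inequality gives

$$\sum_{\text{occupied}}\min\{U_p,V_q\}\le\sum_{\text{occupied}}\sqrt{U_pV_q}\le\sqrt{n_i+1}\Big(\sum_pU_p\sum_qV_q\Big)^{1/2}\le\sqrt{n_i+1}\,\gamma .$$

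Hence $T=\int\bar\Delta\le4(L+1)\sqrt{n_i+1}\,\gamma/\theta$. If $T=0$, there is nothing to estimate. Otherwise draw $h$ with density $\bar\Delta/T$ and obtain $\Delta(h)$ by one query. The variable $T\Delta(h)/\bar\Delta(h)$ lies in $[0,T]$ and has mean $\int\Delta\le\gamma$, so its variance is at most $T\gamma$. ■

The class learns about $z^*$ by asking questions, which section 3 answers without queries. A *question* is a triple $(\beta,z^-,z^+)$ with $g(z^-)\le\beta\le g(z^+)$. The *reply* is a true statement, either "$z^*\ge z^-$" or "$z^*\le z^+$". To *test* $\mu$ is to compute $x(\mu)$ and ask $(ax(\mu),z(\mu),z(\mu))$.

An interval $[\mu^-,\mu^+]$ is a *bracket* if $z(\mu^-)\le z^*\le z(\mu^+)$. We always compute the greedy vectors at its ends. A test inside a bracket identifies one of the two parts as a bracket.

A bracket is *final* if $\kappa=0$ or if $(\mu^-,\mu^+]$ contains at most one crossing value. Its two end vectors are then optimal for a common multiplier. So $g$ is affine between their benefits, and their convex combinations attain it.

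Call the class *large* if $\log^2n_i\ge L$ and $n_i\ge14^{40}$; we have not optimized constants. For a large class, put $\theta=1/\lceil n_i^{1/20}\rceil$.

### Parametric Algorithm

Step 0. Start with the bracket $[0,2^L]$.

Step 1. If the bracket is final, stop. If the class is not large, test the lower median of the crossing values in $(\mu^-,\mu^+]$, update the bracket and repeat step 1.

Step 2. Test $\mu'$. On the reply $z^*\le z(\mu')$, go to step 1 with $[\mu^-,\mu']$. Otherwise test $\mu''$. On the reply $z^*\ge z(\mu'')$, go to step 1 with $[\mu'',\mu^+]$.

Step 3. Let $\mu_j=\mu'+j\theta^2\ell$ for $0\le j\le J$, where $\mu_J=\mu''$. Compute estimates $\tilde F(\mu_j)$ with error at most $\theta^3\gamma$. Put

$$\delta=2\theta\kappa,\qquad \tilde g(z)=\max_j\{\mu_jz-\tilde F(\mu_j)\},\qquad \tilde D_j=\frac{\tilde F(\mu_j)-\tilde F(\mu_{j-1})}{\theta^2\ell}.$$

Step 4. Set $\zeta\leftarrow z(\mu')$. For $z=z(\mu')+\delta,\ z(\mu')+2\delta,\dots$, as long as $z+\delta\le z(\mu'')$, ask $(\tilde g(z),z-\delta,z+\delta)$. On the reply $z^*\ge z-\delta$, set $\zeta\leftarrow z-\delta$. On the other reply, leave the loop.

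Step 5. Let $p$ be the last index with $\tilde D_p<\zeta-\delta$, or $0$ if there is none. Let $q$ be the first with $\tilde D_q>\zeta+4\delta$, or $J+1$ if there is none. Take the bracket $[\mu_{p-1},\mu_q]$, with indices clipped to $[0,J]$. If $q-p\ge4$, reduce it to one of three parts by testing $\mu_{p+1}$ and, if necessary, $\mu_{q-2}$. Go to step 1.

**Theorem 2.** The estimates can be computed so that each misses its error bound with probability at most $n^{-4}$. If none misses and the replies are true, every triple asked is a question, and the algorithm reaches a final bracket with $O(n_i\min\{\log n_i,L/\log n_i\})$ queries.

**Proof.** We have $z(0)=0$, and $z(2^L)$ is the maximal benefit because no crossing value exceeds $2^L$. So step 0 gives a bracket. A class that is not large makes $O(\log n_i)$ tests, which meets the bound. Assume now that the class is large.

By theorem 1 and Chebyshev's inequality, the mean of $O(L\sqrt{n_i}\,\theta^{-7})$ samples has error at most $\theta^3\gamma$ with probability $3/4$. The median of $O(\log n)$ such means fails with probability at most $n^{-4}$. Since $J\le\theta^{-2}$ and $\log n\le L\le\log^2n_i$, step 3 uses $O(n_i^{19/20}L^2)=O(n_i)$ queries. A whole iteration therefore uses $O(n_i)$ queries.

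For $z\in[z(\mu'),z(\mu'')]$, the maximum in (4) is attained in $[\mu',\mu'']$. There the maximized function has slopes of absolute value at most $\kappa$. Thus

$$|g(z)-\tilde g(z)|\le\theta^2\gamma+\theta^3\gamma\le\theta\ell\delta .$$

On this range $g$ has slope at least $\mu'\ge\theta\ell$. Hence $g(z-\delta)\le\tilde g(z)\le g(z+\delta)$ in step 4, as a question requires. However the loop ends, we have $\zeta\le z^*\le\zeta+3\delta$.

Let $D_j$ be the exact difference quotient that $\tilde D_j$ estimates. Then $|D_j-\tilde D_j|\le\delta$ and $z(\mu_{j-1})\le D_j\le z(\mu_j)$. We have $D_p<z^*$ if $p\ge1$, and $D_q>z^*$ if $q\le J$. So $p<q$, and step 5 starts with a bracket.

The bracket it returns either has length at most $4\theta^2\ell$ or equals $[\mu_{p+1},\mu_{q-2}]$. In the second case,

$$z(\mu_{q-2})-z(\mu_{p+1})\le D_{q-1}-D_{p+1}\le(\zeta+5\delta)-(\zeta-2\delta)=14\theta\kappa .$$

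Every iteration, including one that ends in step 2, thus multiplies $\gamma$ by at most $14\theta\le n_i^{-1/40}$.

Initially $\gamma\le2^{3L}$. A bracket that is not final has $\kappa\ge1$ and contains two distinct fractions with denominators at most $2^L$, so it has $\gamma\ge2^{-2L}$. There are at most $1+200L/\log n_i$ iterations. ■

## 3. The Solution Algorithm

Evaluating all classes at a common benefit level would force each of them to solve a new knapsack problem. We instead let every class choose its own question. At least one pending question can always be answered.

### Solution Algorithm

Step 0. Run the parametric algorithm of each class until it asks a question or stops.

Step 1. Let $[z_0^-,z_0^+]$ be the intersection of the final benefit ranges of the stopped classes. Let $G$ be the sum of their affine cost functions on this range. If no class has stopped, use $[0,\infty)$ and $G=0$. If all have stopped, go to step 3.

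Step 2. Let $(\beta_i,z_i^-,z_i^+)$ be the pending questions, and put $\underline z=\min z_i^-$ and $\bar z=\max z_i^+$. Check whether

$$\underline z\le z_0^-,\qquad\text{or}\qquad z_0^-<\underline z\le z_0^+\ \text{ and }\ G(\underline z)+\sum_i\beta_i\le b. \tag{7}$$

If so, reply $z^*\ge\underline z$ to a class attaining $\underline z$. If not, reply $z^*\le\bar z$ to a class attaining $\bar z$. Resume that class until it asks again or stops. Go to step 1.

Step 3. Take the largest $z\in[z_0^-,z_0^+]$ with $G(z)\le b$. In each class, output the convex combination of the two end vectors that has benefit $z$.

**Theorem 3.** Problem (P) can be solved without error, in expected polynomial time, with an expected number of queries

$$O\Big(\sum_{i\in M}n_i\min\{\log n_i,\ L/\log n_i\}\Big)\le O\big(n\min\{\log n,\sqrt L\}\big).$$

**Proof.** Suppose first that all estimates meet their error bounds. We show by induction that the replies are true. By the inductive hypothesis, $z_0^-\le z^*\le z_0^+$.

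The first condition in (7) gives $z^*\ge\underline z$ at once. Under the second, $g_i(\underline z)\le\beta_i$ for every pending class, so the level $\underline z$ is affordable.

Now let (7) fail. If $\underline z>z_0^+$, then $z^*\le\bar z$. Otherwise $G(\underline z)+\sum\beta_i>b$. In that case $z^*>\bar z$ would imply $\sum_ig_i(z^*)\ge G(\underline z)+\sum\beta_i>b$, which is impossible.

So all replies are true and step 3 returns an optimum. Theorem 2 bounds the queries. The second bound in the statement follows from $\min\{t,L/t\}\le\sqrt L$.

With probability at least $1/2$, no estimate misses. To remove the remaining error, abandon a run if a step is undefined or a class exceeds its iteration bound. Accept the output only if $G(z)=b$ or if $z$ is the maximal benefit of some class. The final affine pieces are exact and each $g_i$ is strictly increasing, so this check certifies optimality. Restart until an output is accepted.

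All sampling densities are rational step functions of polynomial description length. The remaining work is therefore polynomial in $n$ and $L$. ■

## 4. Lower Bounds

Our instances hide a string of bits. Each bit can be read at only one of many positions, and only by a query that already contains the preceding bits.

A *record* consists of a string $\omega\in\{0,1\}^R$ and positions $p_1,\dots,p_R\in\{1,\dots,k-1\}$. For $0\le p\le k$ and $j\in\{0,1\}^R$, let $\chi_l(p,j)=1$ if $p=p_l$ and $j_1\cdots j_{l-1}=\omega_1\cdots\omega_{l-1}$. Otherwise let $\chi_l(p,j)=0$.

**Theorem 4.** Let an input consist of $m$ records, with $mR\ge14$. Suppose that each query names a record and a pair $(p,j)$. Suppose that its answer is determined by the values $\chi_l(p,j)$ and by $\omega_1,\dots,\omega_l$ for the largest $l$, if any, with $\chi_l(p,j)=1$. Finally, suppose that flipping $\omega_R$ in any one record always changes the required output. Then an algorithm that is correct with probability $2/3$ needs more than $m(k-1)R/20$ queries.

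**Proof.** Choose the records independently and uniformly. By averaging, it suffices to consider a deterministic algorithm with $T\le m(k-1)R/20$ queries.

Give each record a level, initially $0$. Call a query a *hit* if $\chi_l=1$ for some $l$ above the level of its record. After a hit, raise the level to the largest such $l$, and reveal $\omega_1,\dots,\omega_l$ and $p_1,\dots,p_l$. The revealed data determine all answers.

Fix the times of the hits and the increases $d_1,\dots,d_h$ in level. If this pattern occurs, the query making hit $s$ is a fixed function of the data revealed earlier. It must match $d_s-1$ unrevealed bits and one unrevealed position. So the pattern has probability at most $\prod_s\big(2^{1-d_s}/(k-1)\big)$.

All records reach level $R$ only if $\sum d_s=mR$. Since $\sum_{d\ge1}2^{1-d}(4/3)^d=4$, this event has probability at most

$$\Big(\frac34\Big)^{mR}\sum_h\binom Th\Big(\frac4{k-1}\Big)^h\le\Big(\frac34e^{1/5}\Big)^{mR}<\frac13 .$$

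On the other inputs, flipping $\omega_R$ in the first unfinished record preserves the run and changes the required output. At most half of these inputs are answered correctly. The success probability is therefore below $2/3$. ■

**Theorem 5.** There is a constant $C$ such that the following holds for large $n$ and $L\ge C\log n$. Computing $z^*$ with probability $2/3$ requires

(a) $\Omega(n\min\{\log n,L/\log n\})$ queries when there is one class;

(b) $\Omega(n\min\{\log n,\sqrt L\})$ queries when the number of classes is unrestricted.

**Proof.** *The polymatroid.* Let $t=2^R\le k$. Identify $j\in\{0,\dots,t-1\}$ with its binary string, most significant bit first. Set

$$B=2tk,\quad W=\sum_{p=1}^k(B+p-1),\quad \nu_l=(W+2)^{R-l},\quad \Lambda=2(k+W)\nu_1,$$

and $\Psi(j)=\sum_l\nu_lj_l$. Given a record, define

$$\phi(p,j)=\Lambda(p+j)-p\Psi(j)-W\sum_l\nu_l\omega_l\chi_l(p,j). \tag{8}$$

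Suppose $j$ and $j+1$ first differ in bit $l$. Then $\Psi(j+1)-\Psi(j)=\nu_l-\sum_{l'>l}\nu_{l'}>0$. Only the functions $\chi_{l'}$ with $l'>l$ can distinguish $j$ from $j+1$. Consequently,

$$\phi(p+1,j+1)-\phi(p+1,j)-\phi(p,j+1)+\phi(p,j)\le-\nu_l+(W+1)\sum_{l'>l}\nu_{l'}=-1 .$$

So $\phi$ is submodular on the grid. It vanishes at $(0,0)$, and it is nondecreasing by the choice of $\Lambda$.

Take $N=\{r_1,\dots,r_k,q_1,\dots,q_{t-1}\}$. Define $\rho(S)=\phi(p,j)$, where $p$ and $j$ are the largest indices of an $r$ and of a $q$ in $S$, or $0$ if there is none. The pair of a union is the componentwise maximum of the two pairs, and that of an intersection is at most their minimum. Hence $\rho$ is nondecreasing and submodular. Its queries have the form required by theorem 4.

*The coefficients.* Put $H=4tB$ and

$$u(r_p)=B+p,\quad v(r_p)=H,\qquad u(q_j)=1,\quad v(q_j)=H-2jB .$$

Read $\omega$ as an integer and let $\lambda=2\omega+1$. The weights $v-\lambda u$ are positive. Because $B>\lambda(k-1)$, they decrease in the order

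$$q_1,\dots,q_\omega,\ r_1,\dots,r_k,\ q_{\omega+1},\dots,q_{t-1}.$$

The corresponding greedy vector $x^*$ has

$$x^*(r_p)=\Lambda-\Psi(\omega)-W\sum_l\nu_l\omega_l\big([p=p_l]-[p=p_l+1]\big),$$

$$x^*(q_j)=\Lambda-[j>\omega]\,k\big(\Psi(j)-\Psi(j-1)\big),$$

where square brackets denote indicators. In $ux^*$, the terms with hidden positions contribute $W\Psi(\omega)$. The other terms contribute $u_0-W\Psi(\omega)$, where $u_0=\Lambda u(N)-k\Psi(t-1)$. Therefore

$$ux^*=u_0,\qquad vx^*=v_0-2kB\sum_{j=1}^{\omega}j\big(\Psi(j)-\Psi(j-1)\big). \tag{9}$$

The numbers $u_0$, $v_0$ and $x^*(N)=\rho(N)$ do not depend on the record. The value $vx^*$ depends only on $\omega$ and is strictly decreasing in it. All numbers have $O(R\log k)$ bits.

*Part (a).* Take $c=v$, $a=u$ and $b=u_0$. The vector $x^*$ maximizes $(c-\lambda a)x$ and spends exactly $b$, so $z^*=vx^*$. Choose $k=\lceil n/2\rceil$ and $R=\lfloor\min\{\log k,\varepsilon L/\log k\}\rfloor$ for a small constant $\varepsilon>0$. Pad the class with elements of rank zero. The data fit in $L$ bits, and $R\ge14$ if $C$ and $n$ are large. Theorem 4 gives (a).

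*Part (b).* Choose $R=\lfloor\min\{\log(n/2),\varepsilon\sqrt L\}\rfloor$ and $k=t=2^R$. Take $m=\lfloor(n-1)/(2k-1)\rfloor$ classes with separate records, and pad as before. In each class put $c_e=H+1-u_e$ and $a_e=H+1-v_e$.

The weights $\lambda c-a$ exceed $v-\lambda u$ by a nonnegative constant, so $x^*$ is again the greedy vector. By (9), its benefit is the same known number $z_0$ in every class. Its cost $g_i(z_0)$ is an integer that depends injectively on that class's string $\omega$. The slope of $g_i$ on $[0,z_0]$ is less than $2t$.

Let $\Sigma=\sum_ig_i(z_0)$, and let $A$ be the least integer exceeding $2mt\Sigma$ for all choices of records. Add a class with one element of benefit $1$, cost $A$ and capacity $z_0$. Set $b=Az_0$. Then

$$A(z_0-z^*)=\sum_ig_i(z^*),\qquad 0\le\Sigma-\sum_ig_i(z^*)\le2mt\,\Sigma/A<1,$$

where the sums run over the first $m$ classes. Hence $z^*$ determines $\Sigma=\lceil A(z_0-z^*)\rceil$, and flipping one last bit changes $z^*$.

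The data have $O(R^2+\log n)$ bits, which is at most $L$ for small $\varepsilon$ and large $C$. Theorem 4 gives $\Omega(mkR)=\Omega(nR)$ queries. ■

Theorems 3 and 5 prove the table in section 1. With one multiplier, only polynomially many greedy orders occur, which limits the string to $O(\log n)$ bits. More side constraints remove this limit. We use repeated reflections, as in the polyhedral constructions of Ben-Tal and Nemirovski [3].

**Theorem 6.** Let $14\le d\le n/4$. Consider maximizing a linear function over a polymatroid on $n$ elements subject to $d+2$ linear equations. The function values and coefficients are integers of $O(n^3)$ bits, and the coefficients may have either sign. Computing the optimal value with probability $2/3$ requires $\Omega(nd)$ queries.

**Proof.** Put $k=n-3d$, $R=d$, $Q=2^{d+2}k$, $Z=Q^{d+2}$, and

$$\beta_l=Q^{d+1-l},\qquad \nu_l=Z^{3(d-l)},\qquad \eta_l=Z\nu_l,\qquad \Lambda=Z^3\nu_1 .$$

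Take $N=\{r_1,\dots,r_k,q_1,\dots,q_d\}$. For $S\subseteq N$, let $p$ be as before, and let $j\in\{0,1\}^d$ indicate which $q_l$ belong to $S$. Define

$$\rho(S)=\Lambda\Big(p+\sum_lj_l\Big)-\sum_l\nu_lj_l(p+j_1+\dots+j_{l-1})+\sum_l\xi_l\chi_l(p,j),$$

where the integers $\xi_l$, with $|\xi_l|\le Z^2\nu_l$, are chosen below. A mixed difference in $j_l$ and either $p$ or an earlier bit is at most $-\nu_l+\sum_{l'>l}|\xi_{l'}|<0$. As in theorem 5, $\rho$ is nondecreasing and submodular.

For $y\in\mathbb R^{d+1}$, set $w(q_l)=\beta_ly_l$ and $w(r_p)=-p(2+y_1)$. With $x$ ranging over the bases of $\rho$, consider

$$\text{minimize }\ \Phi(y)=\max_x\,w\cdot(x-\Lambda\mathbf 1)+\sum_{l=1}^d\eta_ly_{l+1}\quad\text{subject to }\ y_{l+1}\ge\pm2y_l-1\ \ (1\le l\le d). \tag{10}$$

The dual of (10) has $d+1$ equations in the base $x$ and $2d$ nonnegative multipliers. The equation $x(N)=\rho(N)$, whose right side is known, makes $x$ a base. We append the multipliers as elements with additive capacities $2\eta_1$; the optimal multipliers below respect these capacities. This gives a problem of the stated form, with the same optimal value as (10) up to a known constant.

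First take $\xi=0$ and call the objective $\Phi_0$. Given $j$, put $s_l=2j_l-1$, and define $y^j$ by $y^j_{d+1}=0$ and $y^j_l=s_l(1+y^j_{l+1})/2$. This point is feasible, with $2^{-d}\le|y_l^j|<1$ for $l\le d$.

The greedy order at $y^j$ lists the $q_l$ with $j_l=1$ by increasing index, then $r_1,\dots,r_k$, then the other $q_l$ by decreasing index. Therefore $X_l=x(q_l)-\Lambda$ depends only on $j_1,\dots,j_l$ and satisfies $|X_l|\le3k\nu_l$. Also $x(r_p)-\Lambda=-\sum_l\nu_lj_l$.

Give the tight constraints the multipliers

$$\pi_d=\eta_d,\qquad \pi_{l-1}=\eta_{l-1}+\beta_lX_l+2s_l\pi_l\quad(2\le l\le d).$$

By induction, $0\le\pi_l\le2\eta_l$. These multipliers cancel the greedy subgradient in $y_2,\dots,y_{d+1}$. The residual in $y_1$ is $\Gamma(j)=\sum_l\Gamma_l(j)$, where

$$\Gamma_l(j)=2^{l-1}s_1\cdots s_{l-1}(\beta_lX_l+2s_l\eta_l)+\binom{k+1}2\nu_lj_l .$$

Here $\Gamma_l$ depends only on $j_1,\dots,j_l$, and $|\Gamma_l|\le Z^2\nu_l$. Minimizing $\Phi_0$ over the feasible $y_2,\dots,y_{d+1}$ gives a convex function of $y_1$. The multipliers show that it is supported at $y_1^j$ by the line

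$$h_j(y_1)=\Phi_0(y^j)+\Gamma(j)(y_1-y_1^j).$$

Now choose $\xi_l=-\Gamma_l(\omega)$. The queries then have the form required by theorem 4. Near $y^\omega$, the hidden terms add $-\Gamma(\omega)(2+y_1)$ to $\Phi_0$ and cancel the residual. So $y^\omega$ is optimal in (10), with value $h_\omega(-2)$.

Flipping $\omega_d$ changes $\Gamma(\omega)$, because the term containing $\eta_d$ dominates $\Gamma_d$. Two supporting lines with different slopes meet between their points of support, which lie in $(-1,1)$. Their values at $-2$ therefore differ. Theorem 4 gives $\Omega(kd)=\Omega(nd)$ queries. ■

## 5. Numerical Examples

We first illustrate the replies of section 3 on the two-class instance of [15], where $b=20$. The multipliers are chosen for easy arithmetic. Each pair below is (cost, benefit).

| Class 1 | Class 2 | Total cost | Reply |
|---|---|---|---|
| $\mu=1$: $(14,27)$ | $\mu=1$: $(7,19)$ | 21 | $z^*\le27$, to class 1 |
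| $\mu=1/2$: $(7,19)$ | $\mu=1$: $(7,19)$ | 14 | $z^*\ge19$, valid for both |
| $\mu=3/4$: $(7,19)$ | $\mu=2$: $(14,24)$ | 21 | $z^*\le24$, to class 2 |

Further tests return the same vectors. Step 3 solves $14+(7/8+7/5)(z-19)=20$, giving $z^*=1969/91\approx21.64$.

For the construction in theorem 5(a), take $k=3$ and $R=1$. In the order $r_1,r_2,r_3,q_1$ we have $a=(13,14,15,1)$ and $c=(96,96,96,72)$. Also $b=3609$ and

$$\phi(p,j)=84(p+j)-pj-39\,\omega_1[p=p_1].$$

For $\omega_1=0$, an optimum is $(84,84,84,81)$ with value $30024$. For $\omega_1=1$ and $p_1=1$, an optimum is $(44,122,83,84)$ with value $29952$. The two oracles differ only on sets whose last $r$-element is $r_{p_1}$.

# 6. Conclusions

For $L\ge C\log n$, we have determined the randomized query complexity of the LP knapsack problem over a polymatroid, and of its maximin version, up to constant factors. Sampling lets a class of size $n_i$ gain $\Theta(\log n_i)$ bits of accuracy for the price of a few greedy passes, and theorem 5 shows that the resulting bounds cannot be improved. The term $\sqrt L$ comes from classes of size about $2^{\sqrt L}$, for which sampling and binary search cost the same.

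These results concern queries and give no faster running time for explicit GUB constraints. The lower bounds rely on large function values. We do not know whether $O(n)$ rank queries suffice for a matroid with arbitrary real coefficients. Nor do we know whether the bound of theorem 3 can be attained deterministically or, for matroids, with independence queries alone.

# References

[1] Axelrod, B., Liu, Y.P., and Sidford, A., "Near-Optimal Approximate Discrete and Continuous Submodular Function Minimization," *Proc. SODA*, 2020.

[2] Balas, E. and Zemel, E., "An Algorithm for Large Zero-One Knapsack Problems," *Operations Research*, 28(1980).

[3] Ben-Tal, A. and Nemirovski, A., "On Polyhedral Approximations of the Second-Order Cone," *Mathematics of Operations Research*, 26(2001), pp.193-205.

[4] Brown, J.R., "The Knapsack Sharing Problem," *Operations Research*, 27(1979), pp.341-355.

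[5] Chakrabarty, D., Graur, A., Jiang, H., and Sidford, A., "Improved Lower Bounds for Submodular Function Minimization," *Proc. FOCS*, 2022.

[6] Chakrabarty, D., Lee, Y.T., Sidford, A., and Wong, S.C., "Subquadratic Submodular Function Minimization," *Proc. STOC*, 2017.

[7] Dyer, M.E., "An O(n) Algorithm for the Multiple-Choice Knapsack Linear Program," *Mathematical Programming*, 29(1984), pp.57-63.

[8] Edmonds, J., "Submodular Functions, Matroids, and Certain Polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, pp.69-87.

[9] Fernández-Baca, D. and Slutzki, G., "Linear-Time Algorithms for Parametric Minimum Spanning Tree Problems on Planar Graphs," *Theoretical Computer Science*, 181(1997), pp.57-74.

[10] Frederickson, G.N. and Johnson, D.B., "The Complexity of Selection and Ranking in X+Y and Matrices with Sorted Columns," *Journal of Computer and System Sciences*, 24(1982), pp.197-208.

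[11] Lovász, L., "Submodular Functions and Convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983, pp.235-257.

[12] Megiddo, N., "Combinatorial Optimization with Rational Objective Functions," *Mathematics of Operations Research*, 4(1979), pp.414-424.

[13] Megiddo, N. and Tamir, A., "Linear Time Algorithms for Some Separable Quadratic Programming Problems," *Operations Research Letters*, 13(1993), pp.203-211.

[14] Nemesch, L., Ruzika, S., Thielen, C., and Wittmann, A., "A Survey of Exact and Approximation Algorithms for Linear-Parametric Optimization Problems," arXiv:2501.11544, 2025.

[15] Won, J.Y., "The Maximin Linear Programming Knapsack Problem With Extended GUB Constraints," *Journal of the Korean OR/MS Society*, 26(2001), No.3.

[16] Zemel, E., "An O(n) Algorithm for the Linear Multiple Choice Knapsack Problem and Related Problems," *Information Processing Letters*, 18(1984), pp.123-128.
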